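# On the Power Needed to Localize a Non-Cooperative Target in an Infinite Field of Binary Detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target that may be anywhere in the plane is to be located by an infinite Poisson field of noisy binary detectors. Performance is measured in the worst case over the target position. With non-coherent detectors and pathloss exponent $\alpha$, localization is impossible at every power if $\alpha>1$ and possible at every power if $\alpha<1$. For $\alpha=1$ there is an explicit critical power $P_c$. Localization is possible if and only if $P>P_c$, and the mean square error can be bounded if and only if $P\ge 2P_c$. Above $P_c$, the least probability of an error larger than $R$ decays as a power of $R$, whose exponent we find exactly. A threshold of about $1.594$ times the noise power optimizes both $P_c$ and this exponent, even among bounded location-dependent thresholds. The underlying theorems also cover coherent detectors in free space.

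## I. Introduction

Localization from binary measurements of signal strength is usually assessed by the Cramér-Rao bound (CRB) [1], [2]. Shoari and Seyedi [1] computed this bound for non-coherent detectors scattered over an infinite region. They found that the bound on location is finite and that, apart from a near-field cutoff, it does not depend on the power of the target. They cautioned that actual estimators may behave differently. They also left open a closed form for the best threshold and the effect of local thresholds. Bergel and Noam [3] later derived averaged CRBs for infinite Poisson networks with unquantized measurements. Other work treats noise-free detectors [4], or detectors of finite range in a bounded region [5].

The CRB compares only neighboring positions. In an infinite field, false alarms reproduce any finite pattern of decisions infinitely often. The fusion center can tell the target from these copies only through its faint effect on distant sensors. We therefore ask: *how much power must the target emit before it can be found at all, and how large are the errors then?* This question does not appear to have been studied.

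The closest results we know of are in ergodic theory, where recovering an unknown shift corresponds to dissipativity. For certain one-dimensional Bernoulli and Poisson systems, [6, Thm. 3] and [7, Ex. D] show that a critical parameter exists and bound it. They do not give its value or the size of the error.

We first answer the question for general binary detectors, and then specialize to non-coherent ones. The boundary case for these is $\alpha=1$, the exponent of lossless spreading in two dimensions. In that case we obtain the critical power, the error exponent and the power needed for finite mean square error, including the behavior at both transition points.

Several ideas are borrowed. The critical value 2 below is the one known for planar Gaussian multiplicative chaos [8], where barrier arguments are standard [9]. Our exponent has the form of the reliability function of orthogonal signals [10], and links between such functions and estimation errors are known [11]. The lower bounds adapt the meta-converse [12], the sphere-packing change of measure [13] and the straight-line argument [14]. Here, however, the signals are fixed by geometry, correlated at every scale, and infinite in both number and length.

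## II. Problem Formulation

Sensors are placed at the points $x_i$ of a Poisson process of density $\rho$ on $\mathbb R^2$. The target is at an unknown point $\theta\in\mathbb R^2$. Given the positions, the decisions $d_i\in\{0,1\}$ are independent, and $d_i=1$ with probability $P_{\rm D}(|x_i-\theta|)$. We assume that $P_{\rm D}:(0,\infty)\to(0,1)$ is nonincreasing and that
$$P_{\rm D}(r)=p+b\,r^{-\beta}+O(r^{-2\beta}),\qquad r\to\infty, \tag{1}$$
where $p\in(0,1)$ is the false alarm probability and $b,\beta>0$.

The fusion center sees all pairs $(x_i,d_i)$. Their law $\mathbb P_\theta$ includes the randomness of the deployment. Define the minimax outage probability and mean square error by
$$\varepsilon(R)=\inf_{\hat\theta}\sup_\theta \mathbb P_\theta(|\hat\theta-\theta|>R),\qquad \mathrm{MSE}=\inf_{\hat\theta}\sup_\theta E_\theta|\hat\theta-\theta|^2 .$$
The estimators may use every model parameter except $\theta$. We say that localization is *possible* if $\varepsilon(R)\to0$ as $R\to\infty$.

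## III. Limits of Localization with Binary Sensors

Let $k_z(x)=1/\max(1,|x-z|)$. For $z\in\mathbb Z^2$, form the matched filter output
$$S(z)=\lim_{n\to\infty}\sum_{|x_i|\le n}\frac{d_i-p}{\sqrt{2\pi\rho\,p(1-p)}}\,\big[k_z(x_i)-k_0(x_i)\big].$$
We use two estimators,
$$\hat\theta_1=\arg\max_{z\in\mathbb Z^2}S(z),\qquad \hat\theta_2=\frac{\sum_z z\,e^{4S(z)}}{\sum_z e^{4S(z)}},$$
with ties broken lexicographically. Neither uses $b$ or $\beta$, so neither needs the target power. The proofs show that they exist almost surely wherever they are invoked.

**Theorem 1.** *Assume (1).*

*(a) If $\beta>1$, then $\varepsilon(R)=1$ for every $R$.*

*(b) If $\beta<1$, the outage probability of $\hat\theta_1$ is at most $C\exp(-cR^{1-\beta})$ for all $\theta$, for some constants $c,C>0$.*

The case $\beta=1$ is governed by the dimensionless number
$$\gamma=b\sqrt{\frac{2\pi\rho}{p(1-p)}}. \tag{2}$$

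**Theorem 2.** *Assume (1) with $\beta=1$.*

*(a) If $\gamma\le2$, then $\varepsilon(R)=1$ for every $R$.*

*(b) If $\gamma>2$, then $\varepsilon(R)=R^{-\kappa(\gamma)+o(1)}$ as $R\to\infty$, where*
$$\kappa(\gamma)=\begin{cases}(\gamma-2)^2/2,&2<\gamma\le4,\\ \gamma^2/4-2,&\gamma\ge4.\end{cases}$$
*The outage probability of $\hat\theta_1$ is at most $CR^{-\kappa(\gamma)}$ for all $\theta$.*

*(c) $\mathrm{MSE}<\infty$ if and only if $\gamma\ge4$. In that case $\hat\theta_2$ has bounded mean square error.*

The proofs are in Appendices A–E. The first transition has a simple explanation. The sensors within distance $r$ of the target supply about $(\gamma^2/2)\ln r$ nats of evidence, and $2\ln r$ nats are needed to single out one of $r^2$ candidate positions. At the second transition $\kappa(4)=2$, so the exponent alone does not decide whether the second moment is finite. Appendix E settles this by a finer estimate.

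As an example, let each sensor report the sign of $\sqrt P/r$ plus Gaussian noise of variance $\sigma^2$. This is coherent detection with inverse-square pathloss, as in [2], with zero threshold. Then $\beta=1$ and $\gamma=2\sqrt{\rho P}/\sigma$. Localization is possible exactly when $\rho P>\sigma^2$, and the MSE is finite exactly when $\rho P\ge4\sigma^2$.

## IV. Limits of Localization with Non-Coherent Binary Sensors

### A. Probability of Detection

Let $P$ be the power at unit distance, $T$ the measurement duration, $\sigma^2$ the noise power and $\tau$ the threshold. Put $\lambda=TP/(\sigma^2r^\alpha)$ and $\zeta=\tau/\sigma^2$. In [1], $P_{\rm D}$ is the Marcum function $Q(\sqrt\lambda,\sqrt{2\zeta})$. Hence
$$P_{\rm D}=1-\int_0^\zeta e^{-y-\lambda/2}I_0\big(\sqrt{2\lambda y}\big)\,dy=e^{-\zeta}+\tfrac12\zeta e^{-\zeta}\lambda+O\big((1-e^{-\zeta})\lambda^2\big), \tag{3}$$
uniformly for $\lambda\le1$ and bounded $\zeta$. Thus (1) holds with $\beta=\alpha$.

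### B. Critical Power and Optimal Threshold

By Theorem 1, any power suffices if $\alpha<1$. No power, density or threshold suffices if $\alpha>1$. The latter includes the cases $\alpha=2$ and $4$ plotted in [1]. For these, the finite CRB can describe attainable worst-case accuracy only when the target position is confined in advance.

For $\alpha=1$, (2) and (3) give
$$\gamma=\frac{2P}{P_c},\qquad P_c=\frac{\sigma^2}{T}\sqrt{\frac{8}{\pi\rho J(\zeta)}},\qquad J(\zeta)=\frac{\zeta^2}{e^\zeta-1}. \tag{4}$$
By Theorem 2, localization is possible if and only if $P>P_c$, and the MSE is finite if and only if $P\ge2P_c$.

The derivative of $J$ has the sign of $2(1-e^{-\zeta})-\zeta$, a concave function with a single positive zero $\zeta^*$. Therefore one threshold minimizes $P_c$ and maximizes $\kappa$ for all powers and densities:
$$\tau^*=\zeta^*\sigma^2=\big[2+W_0(-2e^{-2})\big]\sigma^2\approx1.594\,\sigma^2,\qquad P_c^*\approx\frac{1.983\,\sigma^2}{T\sqrt\rho}.$$
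Here $W_0$ is the principal Lambert function. The constant $\zeta^*$ is familiar from dilution assays and from one-bit estimation of an exponential mean. Local thresholds do not improve on it (see Appendix F).

**Theorem 3.** *Let the sensor at $x$ use a known threshold $\tau(x)$, where $\tau(\cdot)$ is measurable, positive and bounded. If $\alpha>1$, or if $\alpha=1$ and $P\le P_c^*$, then $\varepsilon(R)=1$ for every $R$. If $\alpha=1$ and $P>P_c^*$, then $\varepsilon(R)\ge R^{-\kappa(2P/P_c^*)-o(1)}$. In particular, $\mathrm{MSE}=\infty$ when $\alpha=1$ and $P<2P_c^*$.*

## V. Numerical Results

We evaluate (4) for $\alpha=1$ with the values $T=1$, $\sigma=0.5$ and $\rho=0.05$ used in [1]. The best threshold is $\tau^*\approx0.398$. It gives a false alarm probability of about $0.203$ and $P_c^*\approx2.217$.

| $P$ | $\gamma$ | $\kappa$ | MSE |
|---|---|---|---|
| 2 | 1.80 | no localization | infinite |
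| 3 | 2.71 | 0.25 | infinite |
| 4 | 3.61 | 1.29 | infinite |
| $2P_c^*\approx4.434$ | 4 | 2 | finite |
| 6 | 5.41 | 5.32 | finite |

Without the near-field cutoff, the CRB of [1] is the same in all five rows.

## VI. Conclusion

In an infinite field of non-coherent detectors with $\alpha=1$, the power decides whether the target can be found, although it does not enter the uncut CRB. A finite mean square error costs exactly a factor of two in power beyond the critical value. Neither transition nor the error exponent depends on whether the power is known. The $R^{o(1)}$ factor in Theorem 2(b) and the value of the finite MSE remain open.

## Appendix A: Preliminaries

Constants may depend on model parameters, but not on positions or radii. $B(w,r)$ is the disc of radius $r$ about $w$.

The reports form a Poisson process on $\mathbb R^2\times\{0,1\}$. More generally, we allow any finite set of marks $m$, and a base measure $\nu$ with bounded density $\nu_x(m)$. A *profile* is a bounded function $v(x,m)>-1$ that vanishes at infinity. We write $\mathbb P[v]$ for the Poisson law with intensity $(1+v)\nu$.

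For the model (1), take $\nu_x(1)=\rho p$ and $\nu_x(0)=\rho(1-p)$. Then $\mathbb P_\theta=\mathbb P[u_\theta]$ with
$$u_\theta(x,d)=\frac{(P_{\rm D}(|x-\theta|)-p)(d-p)}{p(1-p)}.$$
We call a family $\mathbb P[u_\theta]$ a *field of strength $\gamma$* if, for some bounded $\varphi$,
$$u_\theta=\gamma\varphi k_\theta+O(k_\theta^2),\qquad \sum_m\varphi(x,m)^2\nu_x(m)=\frac1{2\pi}\ \text{ for all }x. \tag{5}$$
For the model (1) we set $\varphi=(d-p)/\sqrt{2\pi\rho p(1-p)}$. This gives (5) when $\beta=1$. Appendices C and D use only (5).

**Likelihood ratios.** Poisson laws with positive intensities $f\nu$ and $g\nu$ are equivalent when $\sqrt f-\sqrt g\in L^2(\nu)$ [15]. Thus $\mathbb P[v]$ and $\mathbb P[v']$ are equivalent when $v-v'\in L^2(\nu)$, which holds for every pair compared below. Their log-likelihood ratio $\ell$ is the almost sure limit, over growing discs, of
$$\sum_{\rm points}\ln\frac{1+v}{1+v'}-\int(v-v')\,d\nu .$$
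Under $\mathbb P[v]$, a sum $\sum f$ over a bounded region has log moment generating function $\int(e^{sf}-1)(1+v)\,d\nu$ and $j$th cumulant $\int f^j(1+v)\,d\nu$. We use three consequences.

First, by Fatou's lemma, for any third equivalent law $\mathbb P[v'']$,
$$E_{v''}\,e^{\ell}\le\exp\int\frac{(v-v')(v''-v')}{1+v'}\,d\nu. \tag{6}$$

Second, suppose that $y=(v-v')/(1+v')$ is bounded. Under $\mathbb P[v]$, the contribution of any region to $\ell$ has
$$\text{mean }\tfrac12\!\int y^2d\nu+O(\eta),\quad\text{variance }\int y^2d\nu+O(\eta),\quad\text{higher cumulants }O(\eta). \tag{7}$$
Here $\eta=\int(|y|^3+y^2|v'|)\,d\nu$, and all integrals are over that region. With moments taken under $\mathbb P[v]$, Chebyshev's inequality shows that for any event $F$,
$$\mathbb P[v](F)\ge\tfrac12\ \Longrightarrow\ \mathbb P[v'](F)\ge\tfrac14\exp\big(-E\ell-2\sqrt{\operatorname{Var}\ell}\big). \tag{8}$$

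Third, let $f$ be bounded, with $f\in L^2(\nu)$ and $fv\in L^1(\nu)$. Then $I(f)=\lim(\sum f-\int f\,d\nu)$ exists almost surely and in $L^2$, and does not depend on the center of the discs. Moreover,
$$\ln E_v\,e^{I(f)}=\int fv\,d\nu+\int(e^f-1-f)(1+v)\,d\nu. \tag{9}$$
Tilting the law by $e^{I(f)}$ multiplies the intensity by $e^f$. The passage to the limit is justified by uniform integrability, obtained from the same formula for $2f$. In the model (1),
$$S(z)-S(w)=I\big(\varphi(k_z-k_w)\big).$$

**Integrals.** We have $|k_z-k_w|\le|z-w|k_zk_w$. By Hölder's inequality, products of three kernels have uniformly bounded integrals. For $r\ge1$ and $D=|z-w|\ge1$,
$$\begin{gathered}\int_{B(w,r)}\varphi^2k_w^2\,d\nu=\ln r+\tfrac12,\qquad \int_{B(w,r)}k_wk_z\,d\nu=O(1)\ \text{ if }r=O(D),\\ \int\varphi^2(k_z-k_w)^2d\nu=2\int\varphi^2k_w(k_w-k_z)\,d\nu=2\ln D+O(1).\end{gathered} \tag{10}$$
The first formula is direct, and the second follows by rescaling by $D$. In the last line, the first equality follows by the reflection that exchanges $w$ and $z$. Each of $B(w,D/2)$ and $B(z,D/2)$ contributes $\ln D+O(1)$ to the left side. Elsewhere $(k_z-k_w)^2\le D^2k_w^2k_z^2$, which contributes $O(1)$.

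## Appendix B: Proof of Theorem 1 and of the Upper Bound in Theorem 2(b)

**The case $\beta>1$.** Here $\chi=\sup_\theta\int u_\theta^2\,d\nu$ is finite. By (6) and the Cauchy-Schwarz inequality,
$$\mathbb P_\theta(|\hat\theta-\theta|\le R)^2\le e^\chi\,\mathbb P[0](|\hat\theta-\theta|\le R).$$
Averaged over $\theta$ in a region of area $A$, the right side is at most $e^\chi\pi R^2/A$. Letting $A\to\infty$ proves Theorem 1(a).

For the remaining cases, let $w$ be a grid point nearest to $\theta$ and put $\Delta_z=S(z)-S(w)$. We bound the probability that $\Delta_z\ge0$ for some distant $z$. By the Borel-Cantelli lemma, the bounds also show that $\hat\theta_1$ exists.

**The case $\beta<1$.** Apply (9) to $f=\varphi(k_z-k_w)$, with $D=|z-\theta|$ large. The second integral is $O(\ln D)$. The first is a positive constant times $\int(k_z-k_w)g_\theta\,dx$, where $g_\theta(x)=P_{\rm D}(|x-\theta|)-p$. Replacing $k_w$ by $k_\theta$ changes this by $O(1)$. By reflection,
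$$\int(k_z-k_\theta)g_\theta\,dx=-\tfrac12\int(k_\theta-k_z)(g_\theta-g_z)\,dx .$$
The last integrand is nonnegative by monotonicity, and it is at least $cD^{-1-\beta}$ on $B(\theta,D/4)$. Hence $\mathbb P_\theta(\Delta_z\ge0)\le\exp(-c'D^{1-\beta})$. Summing over $z$ proves Theorem 1(b).

**The case $\beta=1$, $\gamma>2$.** Consider the shell $r\le|z-w|<2r$, which has $O(r^2)$ grid points. Let $U=I(\varphi k_w1_{B(w,r)})$. Since $u_\theta=\gamma\varphi k_w+O(k_w^2)$, (9) and (10) give, for fixed real $s$ and $t$,
$$\ln E_\theta\,e^{s\Delta_z+(s-t)U}=\Big(\frac{s^2+t^2}2-t\gamma\Big)\ln r+O(1). \tag{11}$$

If $\gamma\ge4$, take $s=t=\gamma/2$. This gives $\mathbb P_\theta(\Delta_z\ge0)\le Cr^{-\gamma^2/4}$.

If $2<\gamma<4$, take $t=\gamma-2$. The choices $s=0$ and $s=2$ give, respectively,
$$\mathbb P_\theta(U\le2\ln r)\le Cr^{-t^2/2},\qquad \mathbb P_\theta(\Delta_z\ge0,\ U>2\ln r)\le Cr^{-2-t^2/2}.$$

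In both cases, the shell contains a point with $\Delta_z\ge0$ with probability $O(r^{-\kappa(\gamma)})$. Summing over dyadic shells proves the upper bound. ∎

## Appendix C: Proof of Theorem 2(a)

We prove two lemmas in a form that also serves Appendix E. Let $h>0$ be bounded, and let $v_w=a\varphi k_w+O(k_w^2)$, $w\in\mathbb Z^2$, be profiles. Let $\mathbb Q_w$ have intensity $(1+v_w)h\nu$. Choose $r_0=2^{j_0}$, with $j_0\ge1$, so that $|v_w|\le\frac12$ outside $B(w,r_0)$.

Let $v_w^r$ be $v_w$ set to zero on $B(w,r)$, and let $\mathbb Q_w^r$ be the corresponding law. Put
$$X_r(w)=\ln\frac{d\mathbb Q_w}{d\mathbb Q_w^r}.$$
This variable depends only on the reports from $B(w,r)$.

For $r\ge r_0$ and $|w-w_0|\le2r$, we claim that
$$Y_w=\frac{d\mathbb Q_w^r}{d\mathbb Q_{w_0}^r}\quad\text{satisfies}\quad E_{\mathbb Q_w}Y_w\le C. \tag{12}$$
Apply (6) with base measure $h\nu$. The denominator is at least $\frac12$. On $B(w,4r)$, the factors $v_w^r-v_{w_0}^r$ and $v_w-v_{w_0}^r$ are $O(1/r)$ and $O(k_w)$. Elsewhere both are $O(rk_w^2)$. The integral is therefore bounded.

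Define the event
$$\Gamma_n(w)=\{X_{2^j}(w)>2\ln 2^j-n^{1/6}\ \text{ for all } j_0\le j\le n\}.$$

**Lemma 1.** *Let $\mathcal L$ be a data-dependent set of at most $N$ grid points. Let $\mathcal B$ be a finite disjoint union of $2^n\times2^n$ blocks of grid points. Then*
$$\frac1{|\mathcal B|}\sum_{w\in\mathcal B}\mathbb Q_w\big(w\in\mathcal L,\ \Gamma_n(w)^c\big)\le n(C+N)\exp(-n^{1/6}/2).$$

*Proof.* Put $K=n^{1/6}$. Fix $r=2^j$, tile $\mathcal B$ by $r\times r$ blocks, and fix a point $w_0$ in one block. For $w$ in that block, (12) gives $\mathbb Q_w(Y_w>e^{K/2})\le Ce^{-K/2}$. If $Y_w\le e^{K/2}$ and $X_r(w)\le2\ln r-K$, then $d\mathbb Q_w/d\mathbb Q_{w_0}^r\le r^2e^{-K/2}$. Hence
$$\mathbb Q_w\big(w\in\mathcal L,\ X_r(w)\le2\ln r-K\big)\le e^{-K/2}\big[C+r^2\,\mathbb Q_{w_0}^r(w\in\mathcal L)\big].$$
The average of the bracket over the block is at most $C+N$. Average over blocks and sum over $j$. ∎

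**Lemma 2.** *If $0<a\le2$ and $h=1+O(k_w)$ on $B(w,2^n)$, then $\mathbb Q_w(\Gamma_n(w))\le Cn^{-1/3}$.*

*Proof.* By (7) and (10), $EX_r(w)=\frac{a^2}2\ln r+O(1)$ for $r_0\le r\le2^n$. Put $M_j=X_{2^j}(w)-EX_{2^j}(w)$ and $M_{j_0-1}=0$. The increments of $M_j$ are independent and centered. By (7), their sixth moments are bounded and $\operatorname{Var}M_n=a^2n\ln2+O(1)$. So the largest absolute increment, $\delta_n$, has mean $O(n^{1/6})$. Also $EM_n^+\ge c\sqrt n$ for large $n$, by the central limit theorem.

Since $a^2/2\le2$, the event $\Gamma_n(w)$ implies $G=\{\min_jM_j\ge-K'\}$, where $K'=n^{1/6}+C$. Stop the martingale $M_j+K'$ when it first becomes negative, or at time $n$. The stopped value is at least $M_n^+$ on $G$, and at least $-\delta_n$ otherwise. Optional stopping gives
$$E[M_n^+1_G]\le K'+E\delta_n=O(n^{1/6}).$$
Both $M_n^+$ and $1_G$ are increasing functions of independent increments, so they are nonnegatively correlated (Harris's inequality). Thus $c\sqrt n\,\mathbb Q_w(G)=O(n^{1/6})$. ∎

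Now suppose $\gamma\le2$. Take $h=1$ and $v_w=u_w$, and let $\mathcal L$ consist of the grid points within $R$ of $\hat\theta$. Then $N\le(2R+1)^2$. By the two lemmas, the average of $\mathbb P_w(|\hat\theta-w|\le R)$ over a $2^n\times2^n$ block tends to zero as $n\to\infty$. Hence $\varepsilon(R)=1$. ∎

## Appendix D: Proof of the Lower Bound in Theorem 2(b)

Fix $\delta\in(0,1)$ and put $a=2-\delta$. Constants may now depend on $\delta$. Let $\Lambda=2^n\in[R^{1+\delta},2R^{1+\delta})$, and let the target be uniform on a $\Lambda\times\Lambda$ block $\mathcal B$.

**Step 1: a bound for every $\gamma>2$.** We show that, uniformly over estimators,
$$\Lambda^{-2}\sum_{w\in\mathcal B}\mathbb P_w(|\hat\theta-w|>R)\ge\Lambda^{-(\gamma-a)^2/2-o(1)}. \tag{13}$$

Choose $r_0=2^{j_0}$ so that $|u_w|\le\frac12$ outside $B(w,r_0)$. Weaken the signal by setting $v_w=(a/\gamma)u_w$ on $r_0<|x-w|\le\Lambda$, and $v_w=u_w$ elsewhere. Define $\mathbb Q_w$, $\mathbb Q_w^r$ and $X_r(w)$ as in Appendix C, with $h=1$. Fix $w_0\in\mathcal B$ and define $Y_w$ with $r=\Lambda$. The proof of (12) still applies, because it needs only $v_w=O(k_w)$ inside $B(w,\Lambda)$.

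Put
$$L_z=\frac{d\mathbb Q_z}{d\mathbb Q_{w_0}^\Lambda},\qquad Z_w=\sum_{z\in\mathcal B,\ |z-w|\le2R}L_z .$$
For $z$ in this sum, let $r_z$ be the least power of two that is at least $\max(r_0,|z-w|)$. Then $r_z<\Lambda$ for large $R$, and
$$L_z=V_z\,e^{X_\Lambda(w)-X_{r_z}(w)}\,Y_w,\qquad V_z=\frac{d\mathbb Q_z}{d\mathbb Q_w^{r_z}}.$$
By (6) and (10),
$$E_{\mathbb Q_w}V_z\le\exp\int_{B(w,r_z)}v_zv_w\,d\nu\le C.$$

The following three bounds hold with $\mathbb Q_w$-probability $1-o(1)$, uniformly in $w$.

1. $Y_w\le n$, by (12) and Markov's inequality.
2. $\sum_zr_z^{-a^2/2}V_z\le nR^{2-a^2/2}$, by Markov's inequality and $a^2/2<2$.
3. $X_\Lambda(w)-X_{2^j}(w)\le\frac{a^2}2\ln(\Lambda/2^j)+n^{2/3}$ for all $j_0\le j\le n$, by (7) and Kolmogorov's maximal inequality.

Together they give $Z_w\le\eta_R\Lambda^2$, where
$$\eta_R=n^2e^{n^{2/3}}(R/\Lambda)^{2-a^2/2}\to0 .$$

Any two points within $R$ of $\hat\theta$ are within $2R$ of each other. So, for every outcome,
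$$\sum_{w\in\mathcal B}L_w\,1\{|\hat\theta-w|\le R,\ Z_w\le\eta_R\Lambda^2\}\le\eta_R\Lambda^2 .$$
Integrating against $\mathbb Q_{w_0}^\Lambda$ shows that the average of $\mathbb Q_w(|\hat\theta-w|\le R)$ over $\mathcal B$ tends to zero.

For large $R$, therefore, $\mathbb Q_w(|\hat\theta-w|>R)\ge\frac12$ for at least half of the points $w$. By (7), $\ln(d\mathbb Q_w/d\mathbb P_w)$ has mean $\frac12(\gamma-a)^2\ln\Lambda+O(1)$ and variance $O(\ln\Lambda)$ under $\mathbb Q_w$. Now (8) gives (13). Letting $\delta\to0$ proves the lower bound for $2<\gamma\le4$.

**Step 2: a bound for two points.** In a field of any strength $\gamma'>0$, let $D=|z-w|$ be large. We claim that every event $F$ satisfies
$$\mathbb P_w(F)+\mathbb P_z(F^c)\ge D^{-\gamma'^2/4-o(1)}. \tag{14}$$
Let $v=\min(u_w,u_z)$ on $B(w,r_0)\cup B(z,r_0)$, and $v=(u_w+u_z)/2$ elsewhere. For $v'=u_w$ or $v'=u_z$, the function $y$ in (7) is bounded and equals
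$$\pm\tfrac12\gamma'\varphi(k_z-k_w)+O\big((k_w+k_z)^2\big).$$
By (10), both log-likelihood ratios have mean $\frac14\gamma'^2\ln D+O(1)$ and variance $O(\ln D)$. One of $F$ and $F^c$ has $\mathbb P[v]$-probability at least $\frac12$, so (8) gives (14).

**Step 3: the case $\gamma>4$.** Assign each report independently to a first group with probability $16/\gamma^2$, and otherwise to a second group. Revealing the groups can only help the estimator. Given the target, the groups are independent fields of strengths $4$ and $\gamma'=\sqrt{\gamma^2-16}$.

Choose $\mathcal B$ and $\Lambda$ for the radius $2R$, and let $\pi$ be the posterior on $\mathcal B$ given the first group. Apply (13), at strength $4$, to the estimator that minimizes the posterior outage at radius $2R$. This gives
$$E\sum_{|w-z|>2R}\pi_w\pi_z\ge\Lambda^{-(4-a)^2/2-o(1)}.$$

Now take any estimator that uses both groups. Given the first group, let $e_w$ be its outage probability at radius $R$ when the target is at $w$. If $|w-z|>2R$, no estimate is within $R$ of both points. So (14), applied to the second group, gives $e_w+e_z\ge\Lambda^{-\gamma'^2/4-o(1)}$. Hence the average outage is
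$$E\sum_w\pi_we_w=\tfrac12E\sum_{w,z}\pi_w\pi_z(e_w+e_z)\ge\Lambda^{-(4-a)^2/2-\gamma'^2/4-o(1)}.$$
As $\delta\to0$, the resulting exponent of $1/R$ tends to $2+(\gamma^2-16)/4=\kappa(\gamma)$. ∎

## Appendix E: Proof of Theorem 2(c)

If $\gamma<4$, parts (a) and (b) give $\mathrm{MSE}\ge R^2\varepsilon(R)\to\infty$.

Let $\gamma\ge4$. Write $\theta=w+\xi$, where $w$ is a nearest grid point. All bounds below are uniform in $\xi$. Taking $s=t=2$ in (11) gives, for $z\ne w$,
$$E_\theta e^{2\Delta_z}\le C|z-w|^{4-2\gamma}.$$
Thus $\sum_z(1+|z|)e^{2\Delta_z}$ is almost surely finite, and $\hat\theta_2$ is well defined.

Let $q_z=e^{4S(z)}/\sum_ye^{4S(y)}$, and note that $q_z=e^{2\Delta_z}\sqrt{q_wq_z}$. Let $\mathbb Q_{wz}$ be $\mathbb P_{w+\xi}$ tilted by $e^{2\Delta_z}$. By Jensen's inequality,
$$E_\theta|\hat\theta_2-w|^2\le\sum_z|z-w|^2E_\theta q_z\le C\sum_{z\ne w}|z-w|^{6-2\gamma}\,E_{\mathbb Q_{wz}}\sqrt{q_wq_z}. \tag{15}$$
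Since $q_wq_z\le1$, the sum converges when $\gamma>4$.

Now let $\gamma=4$. The law $\mathbb Q_{wz}$ has intensity $(1+v_w)(1+\tilde v_z)\nu$, where
$$1+v_w=(1+u_{w+\xi})e^{-2\varphi k_w},\qquad 1+\tilde v_z=e^{2\varphi k_z}.$$
Both families have the form required in Appendix C, with $a=2$. The tilted law thus contains two sources, each of exactly critical strength.

Let $H_n$ be the set of grid points in $[-2^{n+1},2^{n+1})^2\setminus[-2^n,2^n)^2$. Since $|H_n|=O(4^n)$, and $|z-w|\ge2^n$ when $z-w\in H_n$, it suffices to prove that for large $n$,
$$\frac1{|H_n|}\sum_{z-w\in H_n}E_{\mathbb Q_{wz}}\sqrt{q_wq_z}=O(n^{-7/6}\ln n). \tag{16}$$
By translation invariance, these expectations and the probabilities below depend only on $z-w$. We may therefore average with either point held fixed.

Let $\mathcal L=\{y:q_y\ge n^{-4}\}$, which has at most $n^4$ points. If $w$ or $z$ is not in $\mathcal L$, then $\sqrt{q_wq_z}\le n^{-2}$. If both are in $\mathcal L$, then $|\Delta_z|\le\ln n$.

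Put $n'=\lfloor n/2\rfloor$. Apply Lemma 1 with $z$ fixed, $h=1+\tilde v_z$ and $w\in z-H_n$. The event $\{w\in\mathcal L\}\cap\Gamma_{n'}(w)^c$ then has average probability at most
$$n(C+n^4)\exp(-n'^{1/6}/2)=O(n^{-2}).$$
Apply the lemma again to the family $\tilde v_z$, with $w$ fixed, $h=1+v_w$ and $z\in w+H_n$. This gives the same bound for $z$ and the corresponding event $\tilde\Gamma_{n'}(z)$. It remains to bound
$$\mathbb Q_{wz}\big(\Gamma_{n'}(w),\ \tilde\Gamma_{n'}(z),\ |\Delta_z|\le\ln n\big). \tag{17}$$

The first two events depend on the disjoint discs $B(w,2^{n'})$ and $B(z,2^{n'})$, so they are independent. On each disc, the kernel centered at the other point is the smaller one. Hence Lemma 2 applies, and each event has probability $O(n^{-1/3})$.

The annulus $2^{n'}<|x-w|\le2^{n-2}$ is disjoint from both discs, and on it $\frac23k_w\le k_w-k_z\le k_w$. Its contribution to $\Delta_z$ is a sum of $n-2-n'$ independent terms, one for each dyadic ring. These terms have variances bounded away from zero and bounded fourth central moments. By the Berry-Esseen theorem, their sum lies in any given interval of length $2\ln n$ with probability $O(n^{-1/2}\ln n)$.

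Conditioning on all reports outside the annulus shows that (17) is $O(n^{-2/3}\cdot n^{-1/2}\ln n)$. This proves (16), so (15) is bounded. ∎

## Appendix F: Proof of Theorem 3

Let $\zeta(x)=\tau(x)/\sigma^2$, $\nu_x(1)=\rho e^{-\zeta(x)}$ and $\nu_x(0)=\rho-\nu_x(1)$. Since $\zeta$ is bounded, the profiles are uniformly bounded, and (3) gives
$$u_\theta=\frac{TP}{\sigma^2}\,\psi\,k_\theta^\alpha+O(k_\theta^{2\alpha}),\qquad \psi(x,1)=\frac{\zeta(x)}2,\quad\psi(x,0)=-\frac{\zeta(x)}{2(e^{\zeta(x)}-1)}.$$
If $\alpha>1$, then $\sup_\theta\int u_\theta^2\,d\nu<\infty$, and the proof of Theorem 1(a) applies unchanged.

Let $\alpha=1$. Direct calculation gives $\sum_d\psi(x,d)^2\nu_x(d)=\rho J(\zeta(x))/4$. Give the fusion center an additional independent Poisson process, with a third mark $2$, defined by
$$\nu_x(2)=\frac\rho4\big[J(\zeta^*)-J(\zeta(x))\big]\ge0,\qquad u_\theta(x,2)=\frac{TP}{\sigma^2}k_\theta(x),\qquad\psi(x,2)=1.$$
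These extra observations cannot increase $\varepsilon(R)$. The enlarged model satisfies (5) with $\varphi=\psi/\sqrt{\pi\rho J(\zeta^*)/2}$ and $\gamma=2P/P_c^*$. Appendices C and D give the stated bounds on $\varepsilon(R)$. The claim about the MSE follows from $\mathrm{MSE}\ge R^2\varepsilon(R)$. ∎

## References

[1] A. Shoari and A. Seyedi, "On localization of a non-cooperative target with non-coherent binary detectors," arXiv:1306.4721, 2013.

[2] R. Niu and P. K. Varshney, "Target location estimation in sensor networks with quantized data," *IEEE Trans. Signal Process.*, vol. 54, no. 12, 2006.

[3] I. Bergel and Y. Noam, "Lower bound on the localization error in infinite networks with random sensor locations," arXiv:1705.03099, 2017.

[4] A. Shoari, G. Mateos, and A. Seyedi, "Analysis of target localization with ideal binary detectors via likelihood function smoothing," *IEEE Signal Process. Lett.*, vol. 23, no. 5, 2016.

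[5] R. Vaze and C. R. Murthy, "On whitespace identification using randomly deployed sensors," arXiv:1211.4674, 2012.

[6] Z. Kosloff and T. Soo, "Some factors of nonsingular Bernoulli shifts," arXiv:2010.04636, 2020.

[7] A. I. Danilenko, Z. Kosloff, and E. Roy, "Generic nonsingular Poisson suspension is of type III₁," arXiv:2002.05094, 2020.

[8] J.-P. Kahane, "Sur le chaos multiplicatif," *Ann. Sci. Math. Québec*, vol. 9, 1985.

[9] E. Powell, "Critical Gaussian multiplicative chaos: a review," arXiv:2006.13767, 2020.

[10] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968, ch. 8.

[11] N. Merhav, "On optimum parameter modulation-estimation from a large deviations perspective," *IEEE Trans. Inf. Theory*, vol. 58, no. 12, 2012.

[12] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.

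[13] E. A. Haroutunian, "Bounds for the exponent of the probability of error for a semicontinuous memoryless channel," *Probl. Peredachi Inf.*, vol. 4, no. 4, 1968.

[14] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels. I," *Inform. Control*, vol. 10, 1967.

[15] Y. Takahashi, "Absolute continuity of Poisson random fields," *Publ. Res. Inst. Math. Sci.*, vol. 26, 1990.
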